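# Tight Communication Bounds for Global Optimality in Non-IID Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization models hyperparameter tuning over heterogeneous clients. Its existing theory guarantees stationary points and does not say how much communication is needed to find the best hyperparameters. We determine this cost up to logarithmic factors. Fix the number $p$ of upper-level variables, let the lower-level model have any dimension $q$, and put $M=\epsilon^{-\max\{1,p/4\}}$. With a large client population, finding an $\epsilon$-global minimizer takes $\tilde\Theta(qM+M^2)$ uplink bits. The lower bound holds for all randomized interactive protocols. The upper bound is attained by FedProbe, an algorithm with stateless, randomly sampled clients and linear speedup down to polylogarithmically many rounds. For large models, globally tuning at most four hyperparameters therefore costs as much communication as training one model. With more than four, the number of model uploads is the square root of the size of the search grid.

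## 1 Introduction

In federated learning, a server fits a model to data that remain with the clients, and client uploads are a main cost. The model depends on choices such as regularization strengths and data mixture weights, and trying each choice ordinarily takes another training run (Khodak et al., 2021). Selecting them is the bilevel problem

$$
\min_{x\in[0,1]^p}\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y), \tag{1}
$$

where $f=\frac1m\sum_i f_i$ and $g=\frac1m\sum_i g_i$ average the validation and training losses of $m$ clients.

Huang, Zhang and Ji (2023) proved that linear speedup is possible for this nested structure under non-i.i.d. data and partial participation. Their algorithm, FedMBO, samples $n$ clients per round and reaches $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with leading round complexity $\tilde O(\epsilon^{-2}/n)$. Its Parallel Hypergradient Estimator (PHE) inverts the global Hessian by passing vectors along independent chains of clients.

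In tuning, $p$ is small, $q$ is huge, and a stationary point of the nonconvex function $\Phi$ can be a poor choice. A global guarantee is available from grid search, which trains $\epsilon^{-p/2}$ models. This leaves a basic question.

- *How much must heterogeneous, partially participating clients communicate to solve (1) globally, and when is this more than the cost of training a single model?*

**Table 1.** Total costs for fixed $p$, with $M=\epsilon^{-\max\{1,p/4\}}$. FedMBO also allows large $p$ and noisier local oracles.

| Method | Guarantee | Oracle calls | Uplink bits |
|---|---|---|---|
| FedMBO | stationary | $\tilde O(\epsilon^{-2})$ | $\tilde O(q\epsilon^{-2})$ |
| Grid search with minibatch SGD | global | $\tilde O(\epsilon^{-2-p/2})$ | $\tilde O(q\epsilon^{-2-p/2})$ |
| FedProbe (Theorem 1) | global | $\tilde O(M^2)$ | $\tilde O(qM+M^2)$ |
| Lower bound (Theorem 2) | global | $\Omega(M^2)$ | $\Omega(qM+M^2)$ |

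**Our contributions.**

- We give one algorithm, FedProbe, that is optimal up to logarithms in both uplink bits and oracle calls, for every $q$. It needs $\tilde O(1+M^2/n)$ rounds. Its main device is to send random sign vectors through coupled PHE chains, so that one sketch of the inverse Hessian serves many hyperparameter values.
- We prove matching bit lower bounds that allow unlimited local computation, client memory, client selection and downlink. They show that $p=4$ is the exact threshold up to which tuning costs one training run.
- For sufficiently large $q$, we also determine the round complexity when both uplink and downlink messages are limited to model size. It is $\tilde\Theta(1+(\epsilon^{-2}+\epsilon^{-p/4})/n)$.

### 1.1 Related Work

**Federated bilevel optimization.** FedNest (Tarzanagh et al., 2022), FedMBO, SimFBO (Yang et al., 2023) and recent first-order methods (Zhang et al., 2026) find stationary points. Recent bilevel lower bounds count oracle calls for the same goal (Chen et al., 2026; Pan and Yang, 2026). We know of no earlier tight communication bound for global optimality in (1).

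**Global optimization and solution paths.** The closest communication result is by Sharifnassab et al. (2021). They use a multi-resolution estimator to obtain order-optimal one-shot bounds for globally minimizing a single-level Lipschitz loss. Their problem has no lower-level model, and hence no analogue of the term $qM$. Dong et al. (2025) share gradient computations across hyperparameters by learning the entire solution path.

**Techniques that we use.** Multilevel sampling over a parameter comes from Heinrich and Sindambiwe (1999). Adjoint correction of a functional is classical (Pierce and Giles, 2000). Solves with random right-hand sides are reused across queries by Spielman and Srivastava (2011) and, for parametrized equations, by Smetana et al. (2019). Our two-way protocol is inspired by sublinear classical algorithms for short matrix products (Raz, 1999; Aaronson and Ambainis, 2015). Lemma 5 is a version of known information bounds for distributed mean estimation (Garg et al., 2014; Braverman et al., 2016). The lower bounds $\epsilon^{-2}$ and $\epsilon^{-p/2}$ use standard constructions. The main new content is the term $qM$, from above and from below.

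## 2 Definitions and Assumptions

Norms are Euclidean for vectors and spectral for matrices. The following hold for every client $i$, with $\ell\ge2\mu>0$.

**Assumption 1 (Lipschitz properties).** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are $\ell$-Lipschitz on $[0,1]^p\times\mathbb R^q$.

**Assumption 2 (Strong convexity).** Each $g_i(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3 (Initial gradients).** $\|\nabla_yg_i(0,0)\|\le\ell$.

The first two are those of Huang et al. (2023). After enlarging $\ell$, the third follows from their per-client dissimilarity bound and a bound on $\nabla_yg(0,0)$. In the algorithms, each client subtracts a constant so that $f_i(0,0)=0$.

Constants $C,c$, and those in $O(\cdot)$, depend only on $p,\ell,\mu$. A tilde also hides powers of $\log(q/\epsilon)$. Throughout, $\epsilon$ is smaller than a suitable constant.

**Definition 1.** A method is *$\epsilon$-optimal* if its output satisfies $\mathbb E\Phi(\hat x)-\min\Phi\le\epsilon$ on every instance obeying Assumptions 1–3.

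**Definition 2.** In a *protocol with uplink cost $B$*, the server asks at most $B$ questions. Each consists of a client $i$ and an arbitrary yes/no question about $(f_i,g_i)$. Both may depend on earlier answers and on random coins.

The lower bounds apply to Definition 2. The algorithms use only $n$ clients per round, drawn independently and uniformly, which keep no state. A *contact* is one such client in one round. An *oracle call* evaluates a client's losses, gradients and one Hessian-vector product at a point. These evaluations are exact. If the per-sample losses satisfy the assumptions, a client–sample pair can be treated as a client.

## 3 Algorithms

An approximate model determines $\Phi$ to second order through the following formula.

**Lemma 1.** *For any $x,y,v$, put $r=\nabla_yg(x,y)$, $H=\nabla^2_{yy}g(x,y)$ and $s=\nabla_yf(x,y)-Hv$. Then*

$$
\Phi(x)=f(x,y)-\langle v,r\rangle-\langle s,H^{-1}r\rangle+O(\|y-y^*(x)\|^2). \tag{2}
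$$

Let $h=2^{-J}$, where $J$ is a large even integer and $h^4\approx\epsilon$. Models trained on a grid of spacing $h$ give an interpolated model with error $O(h^2)$, so the remainder in (2) is $O(h^4)$. An adjoint vector $v\approx H^{-1}\nabla_yf$ from the same grid makes $s$ of order $h$.

The third term of (2) is then of order $h^3$. Discarding it would force us to use $\epsilon^{-p/3}$ grid points. We must therefore estimate it at all $h^{-2p}$ candidate hyperparameters, without uploading a vector for each.

### 3.1 Multilevel Minibatch SGD for the Lower Level

Let $\Gamma_j=2^{-j}\mathbb Z^p\cap[0,1]^p$. The *level* of a point is the least $j$ for which it lies in $\Gamma_j$. A point $x$ of level $j\ge1$ is the midpoint of $x^\pm=x\pm2^{-j}e\in\Gamma_{j-1}$, where $e\in\{0,1\}^p$ marks the odd coordinates of $2^jx$.

The *detail* of a table $u$ at $x$ is

$$
\delta u(x)=u(x)-\tfrac12\big(u(x^+)+u(x^-)\big),
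$$

with $\delta u(x)=u(x)$ at level zero. Details determine the table recursively. To *extend* a table to a finer grid means to set all new details to zero.

For a random table $Z$ on $\Gamma_L$, define the estimator $\mathrm{ML}(Z;L,\alpha)$ of $\mathbb EZ$ as follows. At each point $x$ of level $j\le L$, average $4^{\alpha(L-j)}$ independent copies of $\delta Z(x)$. Return the table with these averages as its details. Each copy involves at most three grid points.

Put $R=\ell(1+\sqrt p)/\mu$. Starting from $Y^0=0$ on $\Gamma_J$, run $T=\lceil(2\ell/\mu)\ln(R/h^2)\rceil$ steps of

$$
Y^{t+1}=\mathrm{proj}_R\Big(Y^t-\tfrac1\ell\,\mathrm{ML}\big(\nabla_yg_i(\cdot,Y^t(\cdot));J,2\big)\Big). \tag{3}
$$

Here $i$ is a fresh random client for each copy, and $\mathrm{proj}_R$ projects each entry onto the ball of radius $R$. In (3) only, all sample sizes are multiplied by $J^4$.

Let $Y$ be the extension of $Y^T$ to $\Gamma_{2J}$. Write $F_i(x),b_i(x),r_i(x),H_i(x)$ for $f_i,\nabla_yf_i,\nabla_yg_i,\nabla^2_{yy}g_i$ evaluated at $(x,Y(x))$. Omitting $i$ means averaging over all clients.

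### 3.2 Probing the Inverse Hessian

A chain of $N=\lceil(\ell/\mu)\ln(1/h)\rceil$ independent clients defines

$$
P(z)=\frac1\ell\sum_{a=0}^N\Big(I-\frac{H_{i_a}(z)}\ell\Big)\cdots\Big(I-\frac{H_{i_1}(z)}\ell\Big),
$$

where the empty product is $I$. As in PHE, $P(z)v$ is computed by passing a vector along the chain. To compute a detail, we pass three vectors along the *same* chain.

Draw independent uniform *probes* $\gamma_1,\dots,\gamma_{4^J}\in\{\pm1\}^q$, and compute

$$
V=\mathrm{ML}(Pb_i;J,1),\qquad K=\mathrm{ML}(P\gamma\gamma^\top;J,1). \tag{4}
$$

Every copy uses a fresh chain, and $i$ is independent of that chain. In $K$, the $k$-th copy at every point uses $\gamma_k$. The server knows the probes, so only vectors are transmitted. It stores

$$
K(z)=\sum_kU_k(z)\gamma_k^\top,
$$

where $U_k(z)$ collects the contributions of the $k$-th copies. This matrix need not be close to $H(z)^{-1}$ in norm. It is, however, accurate on each fixed pair of vectors, which is what (2) requires.

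### 3.3 Entire Procedure

**Algorithm 1 (FedProbe).**

1. Compute $Y$ by (3).
2. Compute $V$ and $K$ by (4).
3. Compute $\hat F=\mathrm{ML}(F_i;2J,2)$ and $\hat r=\mathrm{ML}(\xi\xi^\top r_i;2J,2)$. For each copy in $\hat r$, the server draws a fresh uniform sign vector $\xi$, and the client uploads $\langle\xi,\delta r_i(x)\rangle$.
4. For every $k$, compute $\hat c_k=\mathrm{ML}(\langle\gamma_k,r_i\rangle;3J/2,2)$ and extend it to $\Gamma_{2J}$.
5. For every closed dyadic cube $Q$ of side $h$, with lowest corner $z$, define
$$
d_Q(x)=\sum_k\hat c_k(x)U_k(z),\qquad W_i(x)=\langle b_i(x)-H_i(x)V(z),\,d_Q(x)\rangle .
$$
Identify $Q\cap\Gamma_{2J}$ with $\Gamma_J$ by rescaling, and compute $\hat W_Q=\mathrm{ML}(W_i;J,2)$.
6. Assign each $x\in\Gamma_{2J}$ to one such cube containing it. Output a minimizer $\hat x$ of
$$
\hat\Phi(x)=\hat F(x)-\langle V(z),\hat r(x)\rangle-\hat W_Q(x),
$$
together with $\hat y=Y(\hat x)$.

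In Steps 3–5, each contacted client uploads a single number.

## 4 Main Results

Assumptions 1–3 are in force throughout. The first proposition controls the interpolated models.

**Proposition 1.** *With probability at least $1-h^4$, for all $x,x'\in\Gamma_{2J}$, with $j$ the level of $x$,*

$$
\|Y(x)-y^*(x)\|\le Ch^2,\qquad\|\delta Y(x)\|\le C4^{-j},\qquad\|Y(x)-Y(x')\|\le C\|x-x'\|.
$$

The next two propositions are conditional on any such $Y$. Write $Z\prec a$ if $(\mathbb E\|Z\|^\lambda)^{1/\lambda}\le(C\lambda J)^Ca$ for every $\lambda\ge2$.

**Proposition 2.** *For $z\in\Gamma_J$ and fixed unit vectors $u,v$, we have $\|V(z)\|\le C$ and*

$$
V(z)-H(z)^{-1}b(z)\prec h,\qquad\langle u,(K(z)-H(z)^{-1})v\rangle\prec h,\qquad\sum_k|\langle u,U_k(z)\rangle|\prec1.
$$

**Proposition 3.** $\max_{x\in\Gamma_{2J}}|\hat\Phi(x)-\Phi(x)|\prec h^4$.

These estimates give the upper bound. Recall that $M=\epsilon^{-\max\{1,p/4\}}$.

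**Theorem 1.** *For all $q,m,n\ge1$ and a suitable $J=O(\log(1/\epsilon))$, FedProbe is $\epsilon$-optimal and satisfies $\mathbb E\|\hat y-y^*(\hat x)\|^2\le\epsilon$. It uses*

$$
\tilde O(qM+M^2)\ \text{uplink bits},\qquad\tilde O(M^2)\ \text{contacts},\qquad\tilde O(1+M^2/n)\ \text{rounds}.
$$

*Each contact downloads $O(1)$ vectors and makes $O(1)$ oracle calls.*

**Theorem 2.** *Let $q\ge1$ and let $m\ge\epsilon^{-2}$ be even. Every $\epsilon$-optimal protocol has uplink cost at least*

$$
c\big(q\epsilon^{-1}+q\epsilon^{-p/4}+\epsilon^{-2}+\epsilon^{-p/2}\big)\ \ge\ c\,(qM+M^2).
$$

*In the worst case it contacts at least $c\epsilon^{-2}$ distinct clients. If it accesses the losses only through oracle calls, it makes at least $cM^2$ calls. The bit bounds $cq\epsilon^{-p/4}$ and $c\epsilon^{-p/2}$ already hold for $m=2$.*

**Corollary 1.** *Let $m$ be as in Theorem 2.*

1. *The optimal uplink cost is $\tilde\Theta(qM+M^2)$. With $O(1)$ oracle calls per contact, the optimal number of rounds is $\tilde\Theta(1+M^2/n)$.*
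2. *Training at one prescribed $x$, to accuracy $\mathbb E\|\hat y-y^*(x)\|^2\le\epsilon$, costs $\tilde\Theta(q/\epsilon)$ uplink bits. For $q\ge1/\epsilon$, global tuning has this same cost when $p\le4$. When $p\ge5$, it costs more by a factor $\tilde\Omega(\epsilon^{-(p-4)/4})$.*

**Remark 1.** By the descent lemma, the squared projected gradient at $\hat x$ is $O(\Phi(\hat x)-\min\Phi)$. So for $p\le4$, FedProbe strengthens stationarity to global optimality at the order of oracle cost of FedMBO. The number of model-size uploads falls from $\tilde O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-1})$.

Theorems 1 and 2 count only the uplink. For very large models, a second protocol gives the square-root saving in both directions.

**Theorem 3.** *Let $m$ be as in Theorem 2 and let $q\ge\exp(C\log^2(1/\epsilon))$. Allow shared randomness and arbitrary local computation, and limit each contact to $Cq\log^2(q/\epsilon)$ bits in each direction. Then the optimal number of rounds is*

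$$
\tilde\Theta\Big(1+\frac{\epsilon^{-2}+\epsilon^{-p/4}}n\Big).
$$

## 5 Conclusion

For a fixed number of hyperparameters, global federated bilevel optimization costs $\tilde\Theta(qM+M^2)$ uplink bits, and this cost is compatible with partial participation and linear speedup. Our constants can grow exponentially or faster in $p$, and their dependence on $\ell/\mu$ is not optimized. The sharp dependence on a small population size $m$ remains open, as does Theorem 3 for smaller $q$.

# Supplementary Materials

## A Supporting Lemmas

**Proof of Lemma 1.** Put $\Delta=y-y^*(x)$. Expanding $0=\nabla_yg(x,y^*(x))$ around $y$ gives $\Delta=H^{-1}r+O(\|\Delta\|^2)$. Since $\nabla_yf$ is bounded and Lipschitz,

$$
\Phi(x)=f(x,y)-\langle\nabla_yf(x,y),H^{-1}r\rangle+O(\|\Delta\|^2).
$$

Substitute $\nabla_yf=Hv+s$. ∎

**Lemma 2.** *We have $\|y^*\|\le R$, and both $y^*$ and $\Phi$ have bounded, Lipschitz derivatives. Moreover, let $u$ be a $C$-Lipschitz table with $\|\delta u(x)\|\le C4^{-j}$ at every level $j$. Then $f_i(\cdot,u(\cdot))$ and $\nabla_yg_i(\cdot,u(\cdot))$ have details $O(4^{-j})$. This applies in particular to $u=y^*$.*

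**Proof.** Strong convexity gives $\mu\|y^*(x)\|\le\|\nabla_yg(x,0)\|\le\mu R$. The formula $Dy^*=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$ shows first that $Dy^*$ is bounded, and then that it is Lipschitz. The claim for $\Phi$ follows by the chain rule.

For the details at level $j\ge1$, expand the values at $(x^\pm,u(x^\pm))$ around $(x,u(x))$. The two increments average to $(0,-\delta u(x))$, and the remainders are $O(4^{-j})$. At level zero, use Assumption 3 and $f_i(0,0)=0$. ∎

**Lemma 3.**

1. *Bounds of the form $\prec$ may be multiplied, averaged, summed over $O(J)$ terms, and maximized over $2^{O(J)}$ terms.*
2. *If $w\prec a$ and $\gamma$ is an independent uniform sign vector, then $\langle\gamma,w\rangle\prec a$.*
3. *The average of $S$ conditionally i.i.d. copies of a vector $Z\prec a$ differs from its conditional mean by $\prec a/\sqrt S$. If $\|Z\|\le a$ surely, then for any $D\ge1$ the difference is at most $Ca\sqrt{DJ/S}$ with probability at least $1-2^{-DJ}$.*

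**Proof.** Part 1 follows from the Hölder and Minkowski inequalities. For maxima, use moments of order $\lambda J$.

The Kahane–Khintchine inequality (Ledoux and Talagrand, 1991) states that independent uniform signs $\varepsilon_k$ and fixed Euclidean vectors $v_k$ satisfy

$$
\Big\|\sum_k\varepsilon_kv_k\Big\|_{L^\lambda}\le C\sqrt\lambda\Big(\sum_k\|v_k\|^2\Big)^{1/2}.
$$

This gives Part 2. Together with symmetrization, it bounds the $L^\lambda$ norm of the difference in Part 3 by $C\sqrt{\lambda/S}\,\|Z\|_{L^\lambda}$. For the last claim, take $\lambda=DJ$ and apply Markov's inequality. ∎

**Lemma 4.** *There are weights $w_{z,x}\ge0$, summing to at most one over the points $x$ of each level, such that every table satisfies*

$$
u(z)=\sum_xw_{z,x}\,\delta u(x). \tag{5}
$$

*If $Z$ is vector-valued and $\delta Z(x)\prec a2^{-\alpha j}$ at level $j$, then for $L\le2J$ the error of $\mathrm{ML}(Z;L,\alpha)$ is $\prec a2^{-\alpha L}$. The estimator uses at most $2^p(L+1)2^{L\max\{p,2\alpha\}}$ copies.*

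**Proof.** Start a walk at $z$ that moves from $x$ to a uniformly chosen $x^\pm$ until it reaches level zero. Let $w_{z,x}$ be the probability that it visits $x$. Unrolling the definition of $\delta$ gives (5), and the walk visits each level at most once.

By Lemma 3, each estimated detail has error $\prec a2^{-\alpha j}2^{-\alpha(L-j)}$. Now apply (5). The number of copies is at most $\sum_{j\le L}(2^j+1)^p4^{\alpha(L-j)}$. ∎

## B Proofs of the Propositions in Section 4

**Proof of Proposition 1.** Let $e_t=\max_{\Gamma_J}\|Y^t-y^*\|$. By Lemma 2 for $y^*$ and the Lipschitz continuity of $\nabla g_i$, each level-$j$ detail sampled in (3) has norm at most $C(4^{-j}+e_t)$.

Apply Lemma 3 conditionally on $Y^t$, with a union bound over points and steps. With probability at least $1-h^4$, the gradient table at every step has error at most

$$
CJ^{-3/2}\sum_{j\le J}(4^{-j}+e_t)4^{j-J}\le\frac\mu2(h^2+e_t),
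$$

where the inequality holds for large $J$. An exact gradient step contracts by $1-\mu/\ell$, and the projection cannot increase the error. Hence

$$
e_{t+1}\le\Big(1-\frac\mu{2\ell}\Big)e_t+\frac\mu{2\ell}h^2,
$$

which gives $e_T\le2h^2$.

The extension adds error at most $\sum_{j>J}C4^{-j}\le Ch^2$. For $j\le J$ we get $\|\delta Y\|\le\|\delta y^*\|+4h^2\le C4^{-j}$, and finer details vanish. Finally, $\|Y(x)-Y(x')\|\le C\|x-x'\|+Ch^2$, and distinct points of $\Gamma_{2J}$ are at least $h^2$ apart. ∎

Fix such a $Y$. By Lemma 2 and Assumption 1, on $\Gamma_{2J}$,

$$
\|r\|\le Ch^2,\qquad|\delta F_i|+\|\delta r_i\|\le C4^{-j},\qquad b_i,H_i\text{ are bounded and $C$-Lipschitz}. \tag{6}
$$

**Proof of Proposition 2.** Every factor in $P$ has norm at most $1-\mu/\ell$. So $\|P\|\le1/\mu$, and telescoping each product gives

$$
\|P(z)-P(z')\|\le\mu^{-2}\max_i\|H_i(z)-H_i(z')\|.
$$

By (6), both $\delta P$ and $\delta(Pb_i)$ have norm at most $C2^{-j}$. Independence of the factors gives

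$$
\mathbb EP=H^{-1}\big(I-(I-H/\ell)^{N+1}\big),\qquad\|\mathbb EP-H^{-1}\|\le h/\mu.
$$

The two claims about $V$ now follow from Lemma 4.

For $K$, apply Lemma 4 to the scalar table $\langle u,P\gamma\rangle\langle\gamma,v\rangle$. Its mean is $\langle u,\mathbb EP\,v\rangle$, and its details are $\prec2^{-j}$. Reusing probes at different points is harmless, because Lemma 4 needs independence only among the copies at one point.

Finally, let $P_{x,k}$ be the chain of the $k$-th copy at $x$, and let $j(x)$ be the level of $x$. By (5),

$$
\sum_k|\langle u,U_k(z)\rangle|\le\sum_xw_{z,x}\,4^{j(x)-J}\sum_{k\le4^{J-j(x)}}|\langle u,\delta P_{x,k}(x)\gamma_k\rangle|\prec\sum_j2^{-j}.\qquad∎
$$

**Proof of Proposition 3.** Fix $x$ and its cube $Q$, with corner $z$. Put $s_i(x)=b_i(x)-H_i(x)V(z)$. These tables are bounded and $C$-Lipschitz. They are independent of the probes and of the chains used for $K$, so Proposition 2 may be applied to their values. By (6) and Proposition 2, their average satisfies $s(x)\prec h$.

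*Step 3.* Conditional on $V$, the table $\langle V(z),\xi\rangle\langle\xi,r_i\rangle$ has mean $\langle V(z),r\rangle$ and details $\prec4^{-j}$. Lemma 4, applied to this table and to $F_i$, gives

$$
\hat F(x)-F(x)\prec h^4,\qquad\langle V(z),\hat r(x)-r(x)\rangle\prec h^4. \tag{7}
$$

*Step 4.* Let $c_k=\langle\gamma_k,r\rangle$, so that $c_k\prec h^2$. The sampled details are $\prec4^{-j}$ and are i.i.d. given $\gamma_k$. The sampling error is therefore $\prec4^{-3J/2}=h^3$. By (5), the omitted levels also contribute $\prec h^3$. Uniformly in $k$,

$$
\hat c_k-c_k\prec h^3,\qquad\hat c_k\prec h^2,\qquad\delta\hat c_k\prec4^{-j}. \tag{8}
$$

*Sampling error in Step 5.* Write $W_i=\sum_k\hat c_ka_k$, where $a_k(x)=\langle s_i(x),U_k(z)\rangle$. Proposition 2 gives

$$
\sum_k|a_k(x')|\prec1,\qquad\sum_k|a_k(x')-a_k(x'')|\prec\|x'-x''\|.
$$

At the corners of $Q$, it follows that $W_i\prec h^2$. At a point $x'\in Q$ of level $j>J$, use the identity

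$$
\delta(\hat c_ka_k)(x')=\delta\hat c_k(x')\,a_k(x')+\tfrac12\sum_\pm\hat c_k(x'^\pm)\big(a_k(x')-a_k(x'^\pm)\big).
$$

With (8), this yields $\delta W_i\prec4^{-j}+h^22^{-j}\le2\cdot4^{-j}$, since $j\le2J$.

After rescaling, such a point has level $j-J$ and the same two neighbors. Apply Lemma 4 with $a=h^2$, noting that the copies are i.i.d. given Steps 1–4. We obtain

$$
\hat W_Q(x)-\langle s(x),d_Q(x)\rangle\prec h^4. \tag{9}
$$

*Approximation error in Step 5.* With $s,r,d_Q,c_k,\hat c_k$ evaluated at $x$,

$$
\begin{aligned}
\langle s,d_Q\rangle-\langle s,H(x)^{-1}r\rangle
={}&\sum_k(\hat c_k-c_k)\langle s,U_k(z)\rangle+\langle s,(K(z)-H(z)^{-1})r\rangle\\
&+\langle s,(H(z)^{-1}-H(x)^{-1})r\rangle.
\end{aligned}
$$

The first term is $\prec h^3\cdot h$. Each of the other two is $\prec h\cdot h\cdot h^2$.

Combine this with (7), (9) and Lemma 1, taking $y=Y(x)$ and $v=V(z)$. Then maximize over the $2^{O(J)}$ grid points. ∎

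## C Convergence Proofs

### C.1 Proof of Theorem 1

*Accuracy.* Round a global minimizer $x^*$ to the nearest point of $\Gamma_{2J}$. Boundary coordinates do not move, and the partial derivatives in the other coordinates vanish at $x^*$. So rounding increases $\Phi$ by at most $Ch^4$.

If the event of Proposition 1 fails, both $\Phi(\hat x)-\min\Phi$ and $\|\hat y-y^*(\hat x)\|^2$ are still at most $C$. By Propositions 1 and 3, both have expectation at most $(CJ)^Ch^4$. Choose the least sufficiently large even $J$ for which this is at most $\epsilon/2$. Then $M_h:=h^{-\max\{4,p\}}=\tilde O(M)$.

*Contacts.* Lemma 4 gives the following counts.

| Step | Contacts | Upload per contact |
|---|---|---|
| 1 and 2 | $\tilde O(M_h)$ | at most three vectors |
| 3 | $\tilde O(M_h^2)$ | one number |
| 4 | $h^{-2}\,\tilde O(M_h^{3/2})$ | one number |
| 5 | $h^{-p}\,\tilde O(M_h)$ | one number |

Since $h^{-2}\le M_h^{1/2}$ and $h^{-p}\le M_h$, the total is $\tilde O(M^2)$. The contacts form $O(T+N)=O(J)$ sequential phases. A phase with $S$ contacts takes $\lceil S/n\rceil$ rounds.

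*Precision.* Fix all random choices. Every number in the exact execution is bounded by $(q/h)^C$. Within unit distance of that execution, each phase is $(q/h)^C$-Lipschitz in its inputs. The only discontinuous operation is the final minimization.

Transmitting $CJ\log(q/h)$ bits per number therefore changes the tables $Y$ and $\hat\Phi$ by at most $h^4$. This preserves both guarantees and gives the stated bit count. ∎

### C.2 Proof of Theorem 3

The lower bound follows from Theorem 2, since a round contains $n$ contacts and $\tilde O(nq)$ uplink bits. For the upper bound, we first train a model at every point of $\Gamma_{2J}$ without a bandwidth limit, and then compress that computation.

*The uncompressed computation.* Run (3) and condition on the event of Proposition 1. For $j\le J$, let $Y_j$ be the extension of $Y|_{\Gamma_j}$ to $\Gamma_{2J}$. Then $\|Y_j-y^*\|\le C4^{-j}$. On a dyadic cube of side $2^{-j}$, the table $Y_j$ is determined by its corner values.

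Let $\Psi_i=(f_i,\nabla_yg_i)$. Let $\Psi_i^j(x,\cdot)$ be its first-order Taylor expansion in $y$ at $Y_j(x)$, and put $\Psi_i^{-1}=0$. Let $C_1$ be the constant in Proposition 1. Whenever $\|y-y^*(x)\|\le C_1h^2$,

$$
\|(\Psi_i^j-\Psi_i^{j-1})(x,y)\|\le C16^{-j},\qquad\|(\Psi_i^J-\Psi_i)(x,y)\|\le Ch^4. \tag{10}
$$

In one *sweep*, assign $256^{J-j}$ fresh clients to each dyadic cube of side $2^{-j}$, for every $j\le J$. This takes $\tilde O(h^{-8}+h^{-p})$ contacts. Each client downloads $Y$ at the corners of its cube and, if $j\ge1$, of the parent cube.

For each $x$, fix a containing cube of every size. Average $\Psi_i^j-\Psi_i^{j-1}$ over the clients of the cube of side $2^{-j}$, and sum over $j$. In sweep $t$ this gives a map $(\mathcal F_t,\mathcal G_t)(x,\cdot)$ that is *affine* in $y$. Its linear part and offset have norm at most $CJ$.

Starting from $y_0(x)=Y(x)$, iterate

$$
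y_{t+1}(x)=y_t(x)-\mathcal G_t(x,y_t(x))/\ell .
$$

By (10) and Lemma 3, each sweep estimates $\Psi(x,y_t(x))$ within $CJ^{3/2}h^4$, as long as $\|y_t(x)-y^*(x)\|\le C_1h^2$. This holds for all $x$ and $O(J)$ sweeps, except with probability $h^4$.

For large $J$, contraction keeps the iterates in this region. After $T'=O(J)$ sweeps, their error is $O(J^{3/2}h^4)$. One more sweep gives $\mathcal F_{T'}(x,y_{T'}(x))=\Phi(x)+O(J^{3/2}h^4)$.

*Compression.* Put $q'=\lfloor q/|\Gamma_{2J}|\rfloor$. For a shared uniform matrix $S\in\{\pm1\}^{q'\times q}$, let $\Sigma=S^\top S/q'$. The $q'$ numbers $Su$ determine $\Sigma u$, and a direct variance computation gives

$$
\mathbb E\langle w,(\Sigma-I)u\rangle^2\le2\|w\|^2\|u\|^2/q'. \tag{11}
$$

With fresh matrices for the downlink and uplink of each sweep, the server instead runs

$$
\tilde y_{t+1}(x)=\tilde y_t(x)-\Sigma_t'\,\mathcal G_t(x,\Sigma_t\tilde y_t(x))/\ell,\qquad\tilde y_0=Y.
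$$

It outputs a minimizer of $\mathcal F_{T'}(x,\Sigma_{T'}\tilde y_{T'}(x))$. A client handles at most $|\Gamma_{2J}|$ points, so it exchanges $O(q)$ numbers. The recursion is affine, with norm $q^{O(1)}$ per step, so $O(J\log q)$ bits per number suffice.

To bound the compression error, condition on all sampled clients. Call $\tilde u$ a *$\tau$-sketch* of a fixed vector $u$ if $\|u\|\le\tau$ and

$$
\mathbb E\langle w,\tilde u-u\rangle^2\le\tau^2\|w\|^2/q\quad\text{for all }w.
$$

Summing over a basis gives $\mathbb E\|\tilde u\|^2\le4\tau^2$. For $\tau\ge1$, three rules follow.

- Adding sketches adds their parameters.
- Applying $\mathcal G_t(x,\cdot)/\ell$ to both $u$ and $\tilde u$ multiplies $\tau$ by at most $CJ$.
- Applying a fresh $\Sigma$ to $\tilde u$ alone multiplies $\tau$ by at most $1+\sqrt{8q/q'}=2^{O(J)}$, by (11).

After $O(J)$ sweeps, $\tau\le2^{O(J^2)}$. The expected maximum change in the final scalar estimates is therefore at most $2^{O(J^2)}/\sqrt q$, which is at most $h^4$ by the hypothesis on $q$. Choose $J$ and count rounds as in Section C.1. ∎

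## D Lower Bound Proofs

Multiplying all losses by $3\mu/2$ shows that it suffices to treat $\mu=2/3$ and $\ell=4/3$. Unless stated otherwise, $f_i=0$ and $g_i=\frac12\|y\|^2$. By Markov's inequality, an $\epsilon$-optimal protocol has gap at most $10\epsilon$ with probability at least $0.9$. Call this event *success*.

We use the set disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). It states that two parties need $\Omega(D)$ bits to decide whether their subsets of $[D]$ intersect, even with public coins and error probability $1/3$. When Alice and Bob each simulate half of the clients, Definition 2 gives a two-party protocol of the same cost.

Fix three smooth functions:

- $\psi:\mathbb R^p\to[0,1]$, supported inside $(-\frac12,\frac12)^p$, with $\psi(0)=1$;
- a compactly supported $\chi:\mathbb R\to\mathbb R$ with $\chi(t)=t$ on $[-1,1]$;
- $\phi:\mathbb R^q\to[0,1]$, a fixed smooth function of $\|w\|^2$, equal to $1$ for $\|w\|\le1/8$ and to $0$ for $\|w\|\ge1/4$.

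The first two derivatives of $\phi$ are bounded independently of $q$. For a partition of $[0,1]^p$ into cells of side $\rho$ with centers $z$, put $\psi_z(x)=\psi((x-z)/\rho)$. Let $\eta\in(0,1]$ be a sufficiently small constant.

Sections D.1–D.4 prove the four terms separately. Their maximum is at least a quarter of their sum, which gives Theorem 2.

### D.1 The term $\epsilon^{-2}$

Draw a uniform sign $\sigma$. Set $f_i=\sigma_ix_1$, where the signs $\sigma_i$ are conditionally independent with mean $50\epsilon\sigma$. By Chebyshev's inequality, their average is within $20\epsilon$ of this mean except with probability $1/400$.

On that event, any output in the wrong half of the domain has gap at least $15\epsilon$. So the protocol identifies $\sigma$ with probability at least $0.89$.

A protocol that contacts at most $S$ distinct clients sees at most $S$ i.i.d. signs. The KL divergence between the two cases is $O(S\epsilon^2)$, so Pinsker's inequality gives $S\ge c\epsilon^{-2}$. The same bound follows for bits and for oracle calls.

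### D.2 The term $\epsilon^{-p/2}$

Choose $\rho=\Theta(\sqrt\epsilon)$ with $\eta\rho^2>10\epsilon$. Alice and Bob hold sets of cells. A party with set $A$ gives its clients

$$
f_i=-2\eta\rho^2\sum_{z\in A}\psi_z .
$$

At the center of a common cell, $\Phi=-2\eta\rho^2$. In every other cell, $\Phi\ge-\eta\rho^2$. If the sets intersect, success therefore locates a common cell, which two more bits verify. Disjointness gives $B\ge c\rho^{-p}$.

On these instances one bit answers any oracle call, so the same bound holds for oracle calls.

### D.3 The term $q\epsilon^{-p/4}$

Let $k=\max\{1,\lfloor q/8\rfloor\}$. There are unit vectors $a(S)\in\mathbb R^q$, indexed by $S\subseteq[k]$, with pairwise distances at least one. For $k=1$, take opposite vectors. Otherwise choose normalized sign vectors greedily, using Hoeffding's bound that a Hamming ball of radius $q/4$ has measure at most $e^{-q/8}$.

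Put $\tau=\eta\rho^2$, and choose $\rho=\Theta(\epsilon^{1/4})$ with $\eta\tau^2>10\epsilon$. For each cell, Alice holds $A_z\subseteq[k]$ and Bob holds $A'_z\subseteq[k]$. Alice's clients have

$$
g_i=\tfrac12\|y\|^2-2\eta\rho^3\sum_z\psi_z(x)\,\chi\big(\langle a(A_z),y\rangle/\rho\big).
$$

Bob's clients have

$$
f_i=-2\eta\tau^2\sum_z\psi_z(x)\sum_{S:\,S\cap A'_z\ne\emptyset}\phi\big(y/\tau-a(S)\big).
$$

In both formulas the summands have disjoint supports. The perturbation of $g_i$ has $j$-th derivative $O(\eta\rho^{3-j})$ for $j\le3$. Since $\tau\le\rho$, the first two derivatives of $f_i$ are $O(\eta)$. Thus Assumptions 1–3 hold.

The first-order condition shows that, in cell $z$,

$$
y^*(x)=\tau\,\psi_z(x)\,a(A_z).
$$

For $S\ne A_z$ and $t\in[0,1]$, we have $\|ta(A_z)-a(S)\|^2\ge t^2-t+1\ge3/4$. So only $S=A_z$ can contribute to $\Phi$.

It follows that $\Phi$ vanishes on cells with $A_z\cap A'_z=\emptyset$, and equals $-\eta\tau^2$ at the centers of the other cells. If any pair of sets intersects, success locates such a cell, and $k+1$ more bits verify it. This solves disjointness on $k\rho^{-p}$ elements. Hence $B+k+1\ge ck\rho^{-p}$, which gives $B\ge cq\epsilon^{-p/4}$.

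### D.4 The term $q/\epsilon$

Information is measured in nats.

**Lemma 5.** *Let $\theta$ be uniform on $\{\pm1\}^q$. Given $\theta$, player $i$ holds signs $a_{i1},\dots,a_{iq}$, where all the $a_{ij}$ are independent with means $\beta\theta_j$ and $0<\beta\le1/4$. One more player holds data independent of all these variables. The transcript $\Pi$ of any deterministic $B$-bit protocol satisfies $I(\theta;\Pi)\le2\beta^2B$.*

**Proof.** Let $\mathbb P_\theta$ be the law of $\Pi$ given $\theta$. Let $\mathbb P_{\theta,j}$ be its law when coordinate $j$ of every $a_i$ is made unbiased. Each event $\{\Pi=\pi\}$ is a product event, so the players remain independent given $\theta$ and $\Pi$. Therefore

$$
\frac{\mathbb P_{\theta,j}(\Pi)}{\mathbb P_\theta(\Pi)}=\prod_i\mathbb E_\theta\Big[\frac1{1+\beta\theta_ja_{ij}}\Bigm|\Pi\Big]=\prod_i(1+u_{ij}),
$$

where

$$
u_{ij}=-\frac{\beta\theta_j}{1-\beta^2}\big(\mathbb E_\theta[a_{ij}\mid\Pi]-\beta\theta_j\big).
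$$

We have $\mathbb E_\theta u_{ij}=0$ and $u_{ij}\ge-1/2$. Using $-\ln(1+u)\le-u+u^2$ and then Pinsker's inequality,

$$
\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta,j})\le\sum_{i,j}\mathbb E_\theta u_{ij}^2\le\frac{2\beta^2}{(1-\beta^2)^2}\sum_{i,j}I_\theta(a_{ij};\Pi)\le2\beta^2B.
$$

The last step holds because the $a_{ij}$ are independent given $\theta$, so the sum of informations is at most $B\ln2$.

Finally, the coordinates of $\theta$ are independent, and $\mathbb P_{\theta,j}$ does not depend on $\theta_j$. Hence

$$
I(\theta;\Pi)\le\sum_jI(\theta_j;\Pi\mid\theta_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta,j}).\qquad∎
$$

A protocol only has to output $\hat x$, so we must construct an instance that forces it to learn much of $\theta$. If $q<1/\epsilon$, Section D.1 already gives the bound. Assume $q\ge1/\epsilon$, and choose $\tau,\beta$ with $\eta\tau^2=30\epsilon$ and $\beta=2\tau$.

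*The instance.* Draw a list of $L=\lceil e^{q/20}\rceil$ independent entries $(\theta^u,\sigma^u)$ from the uniform law $\nu$ on $\{\pm1\}^q\times\{\pm1\}$. Let $(\theta,\sigma)$ be a uniformly chosen entry.

Half of the clients receive vectors $a_i$ as in Lemma 5, and have

$$
g_i=\tfrac12\|y\|^2-\langle a_i,y\rangle/\sqrt q .
$$

The other half receive the list, but not the chosen index, and have

$$
f_i=2\eta\tau^2x_1\sum_u\sigma^u\,\phi\big(y/\tau-\theta^u/\sqrt q\big).
$$

If two of the $\theta^u$ have Hamming distance below $q/4$, set $f_i=0$ instead. This happens with probability at most $L^2e^{-q/8}=o(1)$. In either case Assumptions 1–3 hold.

We have $\mathbb E\|y^*-\tau\theta/\sqrt q\|^2\le1/(2m)$. So this distance is at most $\tau/8$ except with probability $O(\epsilon)$. Outside the two exceptional events, $\Phi(x)=30\epsilon\sigma x_1$, and success identifies $\sigma$. After fixing the coins, we have a deterministic $B$-bit protocol that guesses $\sigma$ with probability at least $0.85$.

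*Comparison with an independent list.* Let $\mathbb P_1$ be the law of $(\Pi,\theta,\sigma)$ in this experiment. Let $\mathbb P_0$ be its law when $(\theta,\sigma)\sim\nu$ is instead independent of the list. Under $\mathbb P_0$, the guess is correct with probability $1/2$, and Lemma 5 applies.

Each event $\{\Pi=\pi\}$ is the product of an event about the $a_i$ and an event about the list. Let $\alpha_\pi(\theta)$ be the probability of the first given $\theta$, and let $\bar\alpha_\pi$ be its average over $\theta$. Let $w_\pi$ be the probability of the second, and let $\nu_\pi$ be the law of a uniformly chosen entry given the second. Then

$$
\mathbb P_0(\pi,\theta,\sigma)=\alpha_\pi(\theta)\,w_\pi\,\nu(\theta,\sigma),\qquad\mathbb P_1(\pi,\theta,\sigma)=\alpha_\pi(\theta)\,w_\pi\,\nu_\pi(\theta,\sigma).
$$

By convexity and superadditivity of KL divergence from a product law, $\mathrm{KL}(\nu_\pi\|\nu)\le L^{-1}\ln(1/w_\pi)$. Also $w_\pi\ge\mathbb P_0(\pi)$, so $\mathbb E_0\ln(1/w_\Pi)\le B$. The Pinsker and Jensen inequalities give

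$$
\mathbb E_0\,\mathrm{TV}(\nu_\Pi,\nu)\le\sqrt{B/L}.
$$

Put $\iota=\ln(\alpha_\Pi(\theta)/\bar\alpha_\Pi)$. Under $\mathbb P_0$ its mean is $I(\theta;\Pi)$, and $\mathbb E_0e^{-\iota}\le1$. Hence $\mathbb E_0\max\{\iota,0\}\le2\beta^2B+1$.

Split $\sum(\mathbb P_0-\mathbb P_1)_+$ according to whether $\iota>q/100$. Use Markov's inequality on the first part, and $\alpha_\pi(\theta)w_\pi\le e^{q/100}\mathbb P_0(\pi)$ on the second. This gives

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac{100(2\beta^2B+1)}q+e^{q/100}\sqrt{B/L}.
$$

If $B\le q/(4000\beta^2)$, then $B=O(q^2)$ and the right side is at most $0.05+o(1)$. This contradicts the difference of at least $0.35$ between the two guessing probabilities. Thus $B\ge cq/\epsilon$, and Theorem 2 is proved. ∎

### D.5 Proof of Corollary 1

Everything except the cost of one training run follows directly from Theorems 1 and 2.

For the upper bound on that cost, run (3) at the single prescribed point, with $J^4h^{-4}$ clients per step. The recursion in the proof of Proposition 1 gives mean squared error $O(h^4)$ with $\tilde O(qh^{-4})$ bits.

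For the lower bound, take the lower-level losses of Section D.4 with $\theta$ uniform, and set every $f_i=0$. A trained model satisfies $\mathbb E\|\hat y-\tau\theta/\sqrt q\|^2\le2\epsilon+1/m\le3\epsilon$. Each coordinate with the wrong sign contributes at least $\tau^2/q$, so the expected fraction of wrong signs is at most $1/10$.

After fixing the coins, Fano's inequality applied to each coordinate gives $I(\theta;\Pi)\ge q/3$. Lemma 5 then yields $B\ge q/(6\beta^2)=\Omega(q/\epsilon)$. ∎
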